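# The Best Static Prices Guarantee a Θ(1/T) Share of Welfare Gains in Stochastic Ride-Sharing Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** A ridesharing platform would like every equilibrium among its drivers to be efficient. Cashore, Frazier and Tardos achieve this with prices recomputed from drivers' locations, and they show that one particular static price vector fails. We ask how well the *best* static prices can do. We work in their stochastic fluid model with $T$ periods, where drivers receive what riders pay and requests are dispatched at random. Static prices may depend on the route, time and scenario, but not on where drivers are. Welfare gains are measured against a market with no rides.

In every network, static prices can secure a share of the optimal gain arbitrarily close to $1/(4T)$ in all equilibria. In some networks, every static price vector has an equilibrium with share at most $1024/(T-2)$. The worst-case guarantee is therefore $\Theta(1/T)$. With two periods, static prices can always make all equilibria arbitrarily close to optimal. With three periods this can be impossible.

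## 1 Introduction

Ridesharing prices do two jobs. They select the riders who are served, and they tell drivers where to go. Prices can do both jobs well in one equilibrium and badly in another, so a platform that cannot coordinate its drivers must consider the worst one.

Cashore, Frazier and Tardos [2] study this problem in a network with city-wide random shocks. Their stochastic spatiotemporal pricing (SSP) mechanism re-solves a planning problem in every period. Their Theorem 2 states that all of its equilibria in the stochastic fluid model are welfare optimal. To argue that such dynamic pricing is needed, they freeze the prices of the initial plan and exhibit a bad equilibrium in a two-period example.

This comparison leaves other static prices unexamined, and in that example other static prices work. A unit volume of drivers chooses between an outside option worth $1/2$ and a market with a volume $1/2$ of riders, whose values are uniform on $[0,1]$. At the planned price $1/2$, all drivers may leave. At the static price $1/2+\eta$, drivers stay until competition for rides uses up the markup. The unique equilibrium retains a volume $(1-4\eta^2)/4$ of drivers and loses only $O(\eta)$ welfare. So is dynamic pricing needed for robustness at all, and if so, how much is it worth?

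We show that it is needed, and that in the worst case it is worth a factor of order $T$. The obstacle is that crowding spreads across time. Drivers who miss a ride overflow into later markets, and a single overflow can depress earnings in up to $T$ markets in succession. A herd that loses little itself can thus make every alternative to joining it unprofitable.

Our results concern the stochastic fluid model, with gains measured against a market without rides. They are as follows.

- In §3 and §4 we price the network for a fleet slightly more than $2T$ times too large and add a small markup. Every equilibrium then attains nearly a $1/(4T)$ share of the optimal gain, whatever the number of locations and scenarios (Theorem 1).
- In §4 we also show that with two periods, static prices can make every equilibrium arbitrarily close to optimal (Theorem 2).
- In §5.1 we give a network with three periods and one coin flip in which no static prices do so (Theorem 3).
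- In §5.2 we construct networks in which every static price vector has an equilibrium with an $O(1/T)$ share (Theorem 4).

The negative results assume that the platform does not subsidize trips, prioritize drivers or withhold requests. The networks in Theorem 4 are very large, and we have not optimized constants. We do not treat the finite-population model of [2].

### 1.1 Related Work

The closest work is [2], which builds on the deterministic model of Ma, Fang and Parkes [10]. We take our model and planning program from [2], and Lemma 1 is a form of their optimality conditions. We know of no earlier bound, in either direction, on the worst equilibrium under optimally chosen static prices in this model.

When vehicles are not strategic, static prices do well. Elmachtoub and Shi [7] show that they attain at least half of the dynamic optimum in vehicle sharing networks. Banerjee, Johari and Riquelme [1] find that dynamic prices are more robust to errors in system parameters. In our setting the parameters are known, and the loss comes from drivers' choice of equilibrium.

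Courcoubetis and Dimakis [5] study stationary equilibria of drivers who compete for rides at given rewards. Jalota and Tsao [8] study transit drivers who each choose one route. They prove a tight factor of two for driver profit, with or without optimized fares, and show that optimized fares can nearly recover optimal throughput. Theorem 2 is similar in spirit to the latter result. Theorem 4 shows that no constant factor holds for welfare over many periods. Long pickup times are a known source of bad equilibria [3, 9], but they are absent here.

Two familiar ideas enter Theorem 1. Comparing an equilibrium to an optimum with more traffic goes back to Roughgarden and Tardos [11]. Bounding the surplus of the two sides separately is standard for posted prices [6]. Our bound resembles the $1/(d+1)$ guarantee for buyers who want bundles of $d$ items [4], although in Theorem 4 each driver serves at most one rider.

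## 2 Model Description

**Network.** There are finitely many locations, $T$ periods and a finite scenario tree. A *node* $v$ is a location together with a scenario in some period. The *routes* $e\in E(v)$ lead from $v$ to each location and take one period. We write $\pi_v=\pi_e>0$ for the probability of the scenario. A volume $M_v$ of drivers enters at $v$. Driving $e$ costs $c_e$, where negative costs represent outside earnings.

A *flow* $f\ge0$ has supply $S_v=\sum_{e\in E(v)}f_e$ equal to $M_v$ plus the volume arriving at $v$. For a function $Y$ on nodes, let $Y_e^+$ be its expectation at the node reached by $e$, with $Y_e^+=0$ in period $T$. Flow conservation gives
$$\sum_v\pi_vM_vY_v=\sum_v\pi_v\Big(S_vY_v-\sum_{e\in E(v)}f_eY_e^+\Big).\tag{1}$$

**Riders.** Route $e$ has a volume $D_e$ of riders. Their value distribution $F_e$ increases continuously from $0$ to $1$ on an interval $[0,V_e^{\max}]$ and has a Lipschitz inverse. At price $P$, a volume $r_e(P)=D_e(1-F_e(P))$ requests a ride. The total value of the best volume $g$ of riders is
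$$U_e(g)=\int_0^{\min(g,D_e)}F_e^{-1}(1-y/D_e)\,dy.$$
This function is concave and differentiable, and it is strictly concave on $[0,D_e]$.

**Add-Passenger Disutility.** A driver receives at most one offer per period. Accepting it costs her an independent $\mathrm{Uniform}(0,C)$ amount, where $C>0$. Let $G$ be the distribution function of this cost. An offer that beats driving empty by a margin $x$ is worth
$$h(x)=\int_{-\infty}^xG(y)\,dy=\max_{0\le a\le1}\big(ax-Ca^2/2\big).$$
The unique maximizer is the acceptance rate $a=G(x)$.

**Static Mechanisms.** A *static mechanism* fixes a price $P_e\geq 0$ on every route, paid by the rider to the driver. A route is *open* if $r_e=r_e(P_e)>0$. At each node with open routes, the mechanism also gives them positive shares $z_e$ summing to one.

The matching process maps the supply $S_v$ and acceptance rates $a_e$ continuously to offer probabilities $\theta_e$. These vanish on closed routes and sum to at most one. The served volume is $g_e=S_v\theta_ea_e\le r_e$, and on every open route we require
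$$\theta_e\ge z_e\quad\text{or}\quad g_e=r_e.\tag{2}$$
One example is $\theta_e=\min\{z_e,r_e/(S_va_e)\}$. The two-stage process of [2] also satisfies (2), since its first stage reserves such shares. At a node with one open route, (2) leaves no choice: offers continue until drivers or requests run out.

**Equilibria.** A profile specifies acceptance rates and a distribution of empty trips at every node. It determines supplies and offer probabilities. Define backwards in time
$$Q_e=-c_e+V_e^+,\qquad R_v=\max_{e\in E(v)}Q_e,\qquad x_e=P_e+Q_e-R_v,\tag{3}$$
and $V_v=R_v+\sum_{e\in E(v)}\theta_eh(x_e)$. The profile is an *equilibrium* if $a_e=G(x_e)$ and empty trips use only routes with $Q_e=R_v$. Equilibria exist by Kakutani's theorem.

The definition in [2] imposes these conditions at every market state, including states that are never reached. Such a profile induces an equilibrium in our sense, so our guarantees apply to it. The bad equilibria we construct extend to every market state (Appendix A).

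**Welfare and Robustness.** Requests are served at random, so equilibrium welfare is
$$W=\sum_v\pi_vM_vV_v+\sum_{e\text{ open}}\pi_eg_e\big(U_e(r_e)/r_e-P_e\big).$$
Let $W_0$ be the best welfare achievable without rides, and let $\mathrm{OPT}$ be the optimal welfare, defined in §3. We assume $\mathrm{OPT}>W_0$.

**Definition 1.** The *static robustness* of a network is
$$\mathrm{Rob}=\sup_{\text{static mechanisms}}\ \ \inf_{\text{equilibria}}\ \frac{W-W_0}{\mathrm{OPT}-W_0}.$$

## 3 Optimal Centralized Solution for an Enlarged Fleet

Write $g_v=\sum_{e\in E(v)}g_e$. For $\lambda\ge1$, let
$$\Phi(\lambda)=\max\ \sum_e\pi_e\big(U_e(g_e)-c_ef_e\big)-\sum_v\pi_v\frac{Cg_v^2}{2S_v},\tag{4}$$
where $f$ is a flow with entry volumes $\lambda M$, $0\le g\le f$, and $0/0=0$. At $\lambda=1$ this is the concave program of [2], and $\mathrm{OPT}=\Phi(1)$.

The gain $\Gamma(\lambda)=\Phi(\lambda)-\lambda W_0$ is nondecreasing, because extra drivers can drive empty. By Jensen's inequality, the disutility in an equilibrium is at least the last sum in (4). Together with concavity of $U_e$, this gives $W\le\mathrm{OPT}$.

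Let $\mathcal J_P(f,g)$ be the objective of (4) with $P_eg_e$ in place of $U_e(g_e)$. Take any function $V$ on nodes and define $Q,R,x$ by (3). Rearranging (1) gives
$$\mathcal J_P(f,g)=\lambda\sum_v\pi_vM_vV_v-\sum_v\pi_v\rho_v,\tag{5}$$
where
$$\rho_v=\sum_{e\in E(v)}(f_e-g_e)(R_v-Q_e)+\Big[S_v(V_v-R_v)-\sum_{e\in E(v)}g_ex_e+\frac{Cg_v^2}{2S_v}\Big].$$

Fix an optimal solution $(\hat f,\hat g)$ of (4), and call $e$ *planned* if $\hat g_e>0$. Set $\hat P_e=U_e'(\hat g_e)$. For planned $e\in E(v)$, set
$$\hat a_v=\hat g_v/\hat S_v,\qquad z_e=\hat g_e/\hat g_v,\qquad \sigma_e=U_e(\hat g_e)/\hat g_e-\hat P_e.$$
Thus $\sigma_e$ is the average rider surplus on $e$.

Consider a *privileged driver*, who is paid $\hat P$ and may demand an offer on any planned route before learning her disutility. Her optimal value is
$$\hat V_v=\hat R_v+\max_{e\in E(v)\text{ planned}}h(\hat x_e),$$
where $\hat Q,\hat R,\hat x$ follow (3) and an empty maximum is zero. Put $\hat\Pi=\sum_v\pi_vM_v\hat V_v$ and $\hat\Sigma=\sum_e\pi_e\hat g_e\sigma_e$. She can always drive empty, so $\hat\Pi\ge W_0$.

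**Lemma 1.** *We have $\mathcal J_{\hat P}(\hat f,\hat g)=\lambda\hat\Pi$ and $\Phi(\lambda)=\lambda\hat\Pi+\hat\Sigma$. If $\hat f_e>\hat g_e$, then $\hat Q_e=\hat R_v$. Every planned route satisfies $G(\hat x_e)=\hat a_v$, $\hat R_v+h(\hat x_e)=\hat V_v$ and $r_e(\hat P_e)=\hat g_e$.*

*Proof.* The program is concave and each $U_e$ is differentiable, so $(\hat f,\hat g)$ also maximizes $\mathcal J_{\hat P}$. Apply (5) with $\hat P$ and $\hat V$ to solutions that carry riders only on planned routes. Both parts of $\rho_v$ are nonnegative, by the definitions of $\hat R$ and $h$. Both vanish when everyone follows the privileged driver's optimal policy. Hence both vanish at $(\hat f,\hat g)$, which gives all claims but the last. For the last, $\hat a_v>0$ implies $\hat P_e\ge\hat x_e>0$, so $\hat g_e<D_e$. ∎

## 4 The Marked-Up Static Mechanism

Planning for too many drivers creates spare requests, which limits the harm from crowding. A markup proportional to rider surplus then steers the actual drivers toward valuable rides.

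**Definition 2.** The *marked-up mechanism* with parameters $\lambda\geq1$ and $\eta\in(0,1)$ solves (4) once. It charges $P_e=\hat P_e+\eta\sigma_e$ on planned routes, closes all other routes, and uses the shares $z_e=\hat g_e/\hat g_v$.

### 4.1 Robustness of Equilibria Under Static Prices

**Theorem 1.** *Fix a network with $T$ periods and any $\lambda>2T$. For all sufficiently small $\eta>0$, every equilibrium of the marked-up mechanism satisfies*
$$W-W_0\ \ge\ \frac{\Gamma(\lambda)}{2\lambda}\ \ge\ \frac{\mathrm{OPT}-W_0}{2\lambda}.$$
*In particular, $\mathrm{Rob}\ge1/(4T)$.*

The first inequality is stronger when drivers are scarce. If gains grow nearly linearly up to fleet size $\lambda$, it guarantees nearly half of the optimal gain.

**Theorem 2.** *Every network with at most two periods has $\mathrm{Rob}=1$.*

### 4.2 Proof of Theorem 1

Let $\mu=\max\hat g_e/r_e$ over planned routes, and let $\tau=2\mu T$. Since $\mu\to1$ as $\eta\to0$, we may assume
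$$\eta(\lambda+\tau)\le\lambda-\tau.\tag{6}$$
Fix an equilibrium and write $\Sigma=\sum_e\pi_eg_e\sigma_e$.

**Splitting the drivers' values.** Let $A_v$ be the expected total markup collected by a driver who starts at $v$. Define $L_v$ by
$$V_v=\hat V_v+A_v-L_v.$$
So $L_v$ is her loss relative to the privileged driver when her rides are valued at $\hat P$. It is the expected sum of her one-step losses in the Bellman equation for $\hat V$, each of which is nonnegative. Markups are also nonnegative.

The total markup is $\eta\Sigma$. Call the total loss $L=\sum_v\pi_vM_vL_v$. Summed over the nodes of one period, $\pi_vS_v(A_v+L_v)$ counts the markups and losses from that period on. Therefore
$$\sum_v\pi_vS_v(A_v+L_v)\le T(\eta\Sigma+L).\tag{7}$$

**What does rationing cost the plan?** A driver who tried to follow the plan would sometimes fail to get the planned offer. The next lemma charges this to the drivers who are actually present.

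**Lemma 2.** *At every node $v$,*
$$\sum_{e\in E(v)}\hat g_ex_e-\frac{C\hat g_v^2}{2\hat S_v}-\hat S_v(V_v-R_v)\le2\mu S_v(A_v+L_v).$$

*Proof.* Call the left side $\Lambda$. It is zero if $v$ has no planned route, so assume it has one. Replacing each $x_e$ by its positive part can only increase $\Lambda$, and it changes neither $G(x_e)$ nor $h(x_e)$. Treat "no offer" as one more offer $\emptyset$, with $x_\emptyset=z_\emptyset=0$ and $\theta_\emptyset=1-\sum_e\theta_e$.

The function $\phi(x)=\max_{0\le a\le\hat a_v}(ax-Ca^2/2)$ is nondecreasing, $\hat a_v$-Lipschitz and at most $h$. Summing over all offers $b$, we have
$$\Lambda\le\hat S_v\sum_b(z_b-\theta_b)\phi(x_b).$$
Call $e$ *short* if $\theta_e<z_e$. Both $z$ and $\theta$ are probability vectors. So there are numbers $t_{eb}\ge0$, for $e$ short and $b$ not short, with row sums $z_e-\theta_e$ and column sums $\theta_b-z_b$. Then
$$\Lambda\le\hat S_v\hat a_v\sum_{e,b}t_{eb}(x_e-x_b)_+.$$

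By (2), a short route serves all its requests, so
$$\hat S_v\hat a_vz_e=\hat g_e\le\mu r_e=\mu S_v\theta_eG(x_e).$$
Since $G$ is concave on $[0,\infty)$, we also have $G(x_e)(x_e-x_b)_+\le2(h(x_e)-h(x_b))_+$. Put $\delta_b=|R_v+h(x_b)-\hat V_v|$. These bounds give
$$\Lambda\le2\mu S_v\sum_{e,b}t_{eb}\frac{\theta_e}{z_e}(\delta_e+\delta_b)\le2\mu S_v\sum_{\text{all }b}\theta_b\delta_b.$$
The last step uses $\sum_bt_{eb}\le z_e$, $\theta_e\le z_e$ and $\sum_et_{eb}\le\theta_b$.

Finally, $R_v+h(x_b)-\hat V_v$ is the expected markup minus the expected loss, conditional on offer $b$. Both conditional expectations are nonnegative, since the privileged driver could choose that offer. Hence $\sum_b\theta_b\delta_b\le A_v+L_v$. ∎

**Summing over the network.** Apply (5) to the planned solution, using the prices $P$ and the equilibrium values $V$. By Lemma 1, the left side is $\lambda\hat\Pi+\eta\hat\Sigma$. By Lemma 2, $\rho_v\ge-2\mu S_v(A_v+L_v)$. With (7), this yields
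$$\lambda\hat\Pi+\eta\hat\Sigma\le\lambda(\hat\Pi+\eta\Sigma-L)+\tau(\eta\Sigma+L).$$
Equivalently, $\eta(\lambda+\tau)\Sigma\ge\eta\hat\Sigma+(\lambda-\tau)L$. By (6), $\Sigma\ge\hat\Sigma/(2\lambda)+L$.

Raising a price does not lower the average value of those who request a ride. A served rider on $e$ therefore keeps an average surplus of at least $(1-\eta)\sigma_e$, and
$$W\ge(\hat\Pi+\eta\Sigma-L)+(1-\eta)\Sigma\ge\hat\Pi+\frac{\hat\Sigma}{2\lambda}.$$
The theorem follows because $\Gamma(\lambda)=\lambda(\hat\Pi-W_0)+\hat\Sigma$ and $\hat\Pi\ge W_0$. ∎

### 4.3 Proof of Theorem 2

We may take $T=2$. The idea is to plan for slight crowding in the second period.

Fix $\alpha\in(0,1)$ and $\lambda=1$. At period-2 nodes, require $g_v\le\alpha S_v$ in (4) and replace the disutility term by $Cg_v^2/(2\alpha S_v)$. Scaling the optimal period-2 rides by $\alpha$ shows that the new optimum tends to $\mathrm{OPT}$ as $\alpha\to1$.

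Let the privileged driver obtain her period-2 offer only with probability $\alpha$. The proof of Lemma 1 applies to this problem, now with $\hat a_v=\hat g_v/(\alpha\hat S_v)$ and $\hat V_v=\hat R_v+\alpha h(\hat x_e)$ in period 2. Post $\hat P$ on planned routes, close the rest, and use the shares $z$.

Take any equilibrium. Apply (1) with $Y=V-\hat V$ to both flows and subtract. Since $S=\hat S$ in period 1 and $Q=\hat Q$ in period 2,
$$\sum_{v\text{ in period }2}\pi_v(S_v-\hat S_v)(V_v-\hat V_v)=\sum_{e\text{ in period }1}\pi_e(f_e-\hat f_e)(Q_e-\hat Q_e).\tag{8}$$

At a period-1 node, the sum of $(f_e-\hat f_e)(Q_e-\hat Q_e)$ equals
$$\sum_e(g_e-\hat g_e)(x_e-\hat x_e)+\sum_e(f_e-g_e)(\hat R_v-\hat Q_e)+\sum_e(\hat f_e-\hat g_e)(R_v-Q_e).$$
We always have $g_e\le r_e=\hat g_e$. If the inequality is strict, (2) forces $G(x_e)<\hat a_v$ and so $x_e<\hat x_e$. Thus the right side of (8) is nonnegative.

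At a period-2 node with open routes, (2) and $g_e\le r_e$ give $\theta_e=z_e\min\{1,\alpha\hat S_v/S_v\}$. Its term on the left of (8) is therefore negative unless $S_v=\hat S_v$. At other period-2 nodes, $V_v=\hat V_v$.

It follows that $V=\hat V$ and $g=\hat g$ in period 2. Then $Q=\hat Q$ in period 1, where (2) again gives $V=\hat V$ and $g=\hat g$. So $W=\hat\Pi+\hat\Sigma$, which is the modified optimum. ∎

## 5 The Value of Dynamic Pricing

In both networks of this section, all riders travel from an *airport* to an absorbing *exit*. At a node for which we list no route, driving to the exit is free. All other unlisted routes are prohibitively expensive.

### 5.1 A Gap with Three Periods

**Theorem 3.** *Some network with three periods and two scenarios has $\mathrm{Rob}<1$.*

*Proof.* Let $C=2$. Two groups of drivers, each of volume 1, start at separate homes. In period 1 a driver may stay home for free or go to the airport at cost 9. In period 2 a fair coin selects one group. Its members who are still at home drive to the airport for free, and those of the other group exit. A further volume 14 of drivers enters at the airport in period 2.

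At the airport, waiting and leaving are free. Period 2 has a volume 28 of riders with values uniform on $[0,30]$. Period 3 has a volume 2 with values uniform on $[0,26]$.

At prices 15 and 13, the requests are 14 and 1. Both of the following profiles are equilibria, with strict period-1 preferences and all margins above $C$.

| Period-1 choice | Airport supply, periods 2 and 3 | Airport values | Payoff of staying | Payoff of going |
|---|---|---|---|---|
| All stay | 14, 1 | 14, 12 | 6 | 5 |
| All go | 16, 2 | 13, 6 | 3 | 4 |

The first has no rationing of drivers, so it maximizes $\mathcal J_P$ by (5). Its served volumes $g^*_e$ uniquely maximize $U_e(g)-P_eg$ on the rider routes. It is therefore optimal. The second serves the same riders and wastes 18 in driving costs. By strictness it remains an equilibrium, with nearly the same loss, at all nearby prices.

Suppose $\mathrm{Rob}=1$, and take mechanisms whose worst equilibrium welfare tends to $\mathrm{OPT}$. In their equilibria we must have $g_e\to g^*_e$. The loss from serving requests at random, $U_e(g_e)-g_eU_e(r_e)/r_e$, must also vanish, which forces $r_e\to g^*_e$. So the prices tend to 15 and 13 in both scenarios. The wasteful equilibrium then exists, a contradiction. ∎

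### 5.2 A Gap of Order T

**Theorem 4.** *For every $T\ge3$, some network with $T$ periods has $\mathrm{Rob}\le1024/(T-2)$.*

In the construction, drivers choose between one valuable contract and many nearly worthless side contracts. A herd on a side contract floods the airport in a small set of scenarios, and this makes all other contracts unprofitable. Low fares can deter any one flood. Deterring all of them would make the valuable contract unprofitable as well.

**Parameters.** Let $H=T-2$. We may assume $H>1024$, since otherwise the bound is trivial. Set
$$\gamma=128/H,\qquad m=\lceil\log_2H\rceil,\qquad\epsilon=\gamma/(32H^{H-1}).$$
Choose an integer $n$ with $n^\epsilon\ge16(m+1)^4$ and $B:=16n/H\ge192$. For $1\le s\le H$ and $0\le k\le m$, set
$$K=2BH^H,\qquad N_s=H^{-s},\qquad y_k=2^{1-k}N_1,\qquad b_k=2B/y_k.$$
Then $\epsilon K/n=\gamma$, $4B/n=\gamma/2$ and $b_k\le K$. Let $C=1$, and let prohibited routes cost $4K$.

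**The Airport.** *Slot* $s$ is period $s+2$. It has a volume $N_s$ of riders. A quarter of them have values uniform on $[0,K]$, and the rest have values uniform on $[K,K+1]$. Waiting at the airport is free, and driving to the exit costs 1.

Scenarios will be fully revealed in period 2. Fix one, and let $p_s$ be the price in slot $s$ minus 1. Clipping $p_s$ to $[0,K]$ changes no flow or value, so we do so. Let $S_s$ and $V_s$ be the airport's supply and value in slot $s$. Reaching the airport will cost $K$, so a driver who arrives in slot $s$ suffers the *shortfall* $u_s=K-V_s\in[0,K]$. Define the total shortfall and total discount by
$$\Delta=\sum_sN_su_s,\qquad Z=\sum_sN_s(K-p_s).$$

Drivers reach the airport in two ways. A driver *called* to slot $s$ must arrive then. A driver on *standby* chooses between arriving in slot 1 and paying a penalty to exit. A *crowd* lists the volume $d_s$ called to each slot $s\ge2$. For slot 1, it lists the volume $d_1(b)$ of drivers with penalty at least $b$, counting called drivers as having infinite penalty.

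We defer the proofs of the next two lemmas to Appendix A. Both hold for arbitrary prices in a fixed scenario.

**Lemma 3.** *A crowd determines the equilibrium shortfalls. They are nondecreasing in $d_1(\cdot),d_2,\dots,d_H$.*

**Lemma 4.** *(a) In equilibrium, $S_s\ge\gamma N_s$ implies $K-p_s\le2u_s$.*

*(b) If $Z\le B/4$, there is an index $k$ such that every crowd containing a volume $y_k$ of standby drivers with penalty $b_k$ has $\Delta\ge4n$.*

The index in (b) depends on the prices, which are chosen after the network. We therefore need enough side contracts to match any choice of indices. They must also overlap little, so that each herd harms the other contracts. The next lemma, proved in Appendix B, supplies them.

**Lemma 5.** *For every sufficiently large finite set $\Xi$, there is a finite family of pairs of maps $J_j:\Xi\to[n]$ and $k_j:\Xi\to\{0,\dots,m\}$ with these properties.*

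*(a) For $j\ne j'$, the maps $J_j$ and $J_{j'}$ agree on at most an $\epsilon$ fraction of $\Xi$.*

*(b) Given any map $k:\Xi\to\{0,\dots,m\}$ and any sets $O_\xi\subseteq[n]$ of size at least $n/(2m+2)$, some $j$ has $k_j=k$ and $J_j(\xi)\in O_\xi$ for all $\xi$.*

**Scenarios.** A unit volume of drivers is split into $I$ equal cohorts, each with its own home. We choose $I$ last. The scenario $(\xi,J)$ consists of a uniform $J\in[n]$ and a ticket $\xi_i$ for each cohort, all independent. Tickets are uniform on $\{1/q,2/q,\dots,1\}$, where $q$ is a common denominator of the numbers $N_s$, $\gamma N_s$ and $2y_k$.

For each $\beta\in\{1,\gamma\}$, fix disjoint sets of tickets with probabilities $\beta N_1,\dots,\beta N_H$. To be *called at rate $\beta$* is to be called to slot $s$ when one's ticket lies in the $s$th set.

Apply Lemma 5 to the set $\Xi$ of ticket vectors, and let $\Omega_j$ be the event $J=J_j(\xi)$. It has probability $1/n$ and is independent of $\xi$.

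**Contracts.** In period 1 each driver exits for free or signs one contract.

- The *main contract* pays 1. The driver is called at rate 1.
- *Side contract $j$* pays $2\gamma$. Outside $\Omega_j$, the driver is called at rate $\gamma$. In $\Omega_j$, with $k=k_j(\xi)$, she is on standby with penalty $b_k$ if $\xi_i\le2y_k$.

Contracts are ordinary routes. Each pair of a cohort and a contract has a depot, reached from home at cost $-1$ or $-2\gamma$. A driver called to slot $s$ waits there for free, then drives to the airport in period $s+1$ at cost $K$. In period 2, a standby driver goes to the airport at cost $K$ or to the exit at cost $b_k$. Everyone else exits for free.

### 5.3 Proof of Theorem 4

For weights $w_i\in[0,1/I]$ and any set $O$ of tickets, a variance bound gives
$$\mathbb E\Big|\sum_iw_i\mathbf 1\{\xi_i\in O\}-\mathbb P(O)\sum_iw_i\Big|\le I^{-1/2}.\tag{9}$$
Shortfalls and penalties are at most $K$. When computing the total payoff of a set of drivers, we may therefore replace ticket volumes by their means, with error $o(1)$. Here and below, $o(1)$ and "with high probability" refer to $I\to\infty$. They are uniform over prices and profiles.

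**Only the main contract matters.** Without rides every contract loses money, so $W_0=0$. If two thirds of each cohort signs the main contract, then with high probability every called driver can at once serve a rider of value at least $K$. Hence
$$\mathrm{OPT}\ge\tfrac23\Big(1-2\sum_sN_s\Big)-o(1)\ge\tfrac12.$$
No ride is worth more than its driver paid to provide it. An equilibrium with volume $w_0$ on the main contract thus has $W\le w_0+2\gamma$.

It suffices to find, for any prices, an equilibrium with $w_0\le2\gamma$. Its share of the optimum is at most $8\gamma=1024/H$. Take any equilibrium and mark it with $\circ$. We may assume $w_0^\circ>2\gamma$.

**Discounts are small.** Signers of the main contract have nonnegative payoff. By (9), their total payoff is $w_0^\circ(1-\mathbb E\Delta^\circ)+o(1)$, so
$$\mathbb E\Delta^\circ\le1+o(1).\tag{10}$$
With high probability, a volume of at least $\frac74\gamma N_s$ is called to each slot $s$ in this equilibrium. Lemma 4(a) then gives $\mathbb EZ\le2+o(1)\le3$.

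**Choosing a side contract.** By Markov's inequality, $\mathbb P(Z>B/4)\le12/B\le1/16$. So for at least $7/8$ of the vectors $\xi$, at least half of the values of $J$ have $Z\le B/4$. For each such $\xi$, a single index $k(\xi)$ works in Lemma 4(b) for at least $n/(2m+2)$ values of $J$. Let $O_\xi$ be those values, and make arbitrary choices for the remaining $\xi$.

Lemma 5(b) now gives a side contract $j$ whose index $k_j(\xi)$ works in at least $7/8$ of the scenarios of $\Omega_j$. Call all other contracts, including the main one, *rivals*.

**A restricted equilibrium.** Cap the total volume on rivals at $\gamma/10$. This is a convex constraint, so Kakutani's theorem gives a profile with two properties. The equilibrium conditions hold everywhere except at the homes in period 1. The choices at the homes maximize total payoff subject to the cap, taking the profile's values as given.

Every signed contract then has nonnegative payoff for its signers. A cohort with drivers who exit has nonpositive payoff from $j$. If the cap is slack, the profile is an equilibrium. We show that it is slack.

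**Most drivers sign $j$.** Consider scenarios outside $\Omega_j$. With high probability, the following bounds hold up to $o(1)$. Side contracts call a volume of at most $\gamma N_s$ to slot $s$. The main contract calls at most $\gamma N_s/10$. Rivals put at most $4\gamma N_1/10$ on standby, since only tickets up to $2y_0=4N_1$ qualify.

These add to less than $\frac74\gamma N_s$. Lemma 3 and (10) therefore give
$$\mathbb E[\Delta\mathbf 1_{\Omega_j^c}]\le1+o(1).$$

Suppose a volume $w$ exits in period 1. A standby driver loses at most her penalty, and $2y_kb_k=4B$ for every $k$. By (9), the payoffs of contract $j$ to the exiting drivers total at least
$$w(2\gamma-\gamma-4B/n)-o(1)=w\gamma/2-o(1).$$
This total is nonpositive, so $w=o(1)$. Hence a volume of at least $3/4$ signs $j$.

**Rivals lose money.** With high probability, for every $k$, a volume of at least $y_k$ of these signers holds tickets up to $2y_k$. By the choice of $j$,
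$$\mathbb E[\Delta\mathbf 1_{\Omega_j}]\ge\frac1n\cdot\frac78\cdot4n-o(1)=\frac72-o(1).$$

A rival side contract $j'$ calls its signers at rate $\gamma$ throughout $\Omega_j\setminus\Omega_{j'}$. By Lemma 5(a), the overlap $\Omega_j\cap\Omega_{j'}$ has probability at most $\epsilon/n$. It therefore saves a signer at most $\epsilon K/n=\gamma$.

Let $w_0$ be the volume on the main contract and $w_1$ the volume on rival side contracts. By (9), their total payoff is at most
$$w_0\big(1-\tfrac72\big)+w_1\big(2\gamma-\tfrac72\gamma+\gamma\big)+o(1).$$
This total is nonnegative, so $w_0+w_1=o(1)$. For $I$ large enough, independently of the prices, the cap is slack. The profile is then an equilibrium with $w_0<2\gamma$. ∎

## Appendix A: Analysis of the Airport

### A.1 Proof of Lemma 3

Suppose slot $s$ has supply $S$ and waiting is worth $w$. Let $r_s\le N_s$ be the volume of requests. The offer probability is $\theta=\min\{1,r_s/(SG(p_s-w))\}$, or $0$ if $r_s=0$. The overflow to the next slot and the current value are
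$$o_s(S,w)=\max\{S-r_s,\ S(1-G(p_s-w))\},\qquad\Psi_s(S,w)=w+\theta h(p_s-w).$$
In equilibrium, $S_{s+1}=o_s(S_s,V_{s+1})+d_{s+1}$ and $V_s=\Psi_s(S_s,V_{s+1})$, with $V_{H+1}=0$.

The overflow is nondecreasing in both arguments, and $\Psi_s$ is continuous and nonincreasing in $S$. The slope of $\Psi_s$ in $w$ is $1$ if $r_s=0$, and $1-G(p_s-w)$ where $\theta=1$. Elsewhere it is at least $1-r_s/S>0$, because $h/G$ is 1-Lipschitz. So $\Psi_s$ is nondecreasing in $w$, and it is strictly increasing on $[w,\infty)$ whenever $o_s(S,w)>0$.

Compare an equilibrium of one crowd with an equilibrium, marked by primes, of a crowd at least as large. Suppose $V_s'>V_s$ for some $s$, and take the last such slot. Since $V'_{s+1}\le V_{s+1}$, we must have $S'_s<S_s$.

These two strict inequalities pass to the previous slot. If $s>1$, then $d'_s\ge d_s$ gives
$$o_{s-1}(S'_{s-1},V'_s)<o_{s-1}(S_{s-1},V_s).$$
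Hence $S'_{s-1}<S_{s-1}$. The right side is positive, so $V'_{s-1}\ge\Psi_{s-1}(S_{s-1},V'_s)>V_{s-1}$.

We arrive at $S'_1<S_1$ and $u'_1<u_1$. But optimal standby decisions give $S_1\le d_1(u_1)\le d'_1(u_1)\le S'_1$, a contradiction. Taking the two crowds equal proves uniqueness. ∎

**Extension to all market states.** This argument applies from any starting slot, and also to the airport of §5.1 at the prices used there. So in both networks, equilibrium values from period 2 on are determined by the market state. At each market state, play the first actions of any equilibrium that starts there, using the bad equilibrium at the initial state. The resulting profile meets the equilibrium conditions at every market state, as [2] requires.

### A.2 Proof of Lemma 4

The volume served after slot $s$ is at most $N_s/(H-1)$. Each driver is served at most once and earns at most $K$.

**Part (a).** If $S_s\ge\gamma N_s$, at most half of the drivers present are served later. The others earn at most $p_s$. Hence $V_s\le(K+p_s)/2$.

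**Part (b).** If $S_s\ge2N_s$, at most three quarters of the drivers present are ever served. So
$$S_s\ge2N_s\quad\Longrightarrow\quad N_su_s\ge N_sK/4\ge B/2.\tag{11}$$

A driver served in slot $s$ falls short of $K$ by at most $K-p_s+1$, and the others wait. Therefore, for $s<H$,
$$S_su_s\le N_s(K-p_s+1)+S_{s+1}u_{s+1}.$$
If $S_1u_1\ge B$, it follows that $S_su_s\ge B-Z-1\ge B/2$ for every $s$. This gives $N_su_s\ge B/4$ when $S_s<2N_s$, and (11) covers the other slots. Thus
$$S_1u_1\ge B\quad\Longrightarrow\quad\Delta\ge HB/4=4n.\tag{12}$$

Let $\bar u(y)$ be the slot-1 shortfall when a volume $y$ arrives in slot 1 and nobody arrives later. It is nondecreasing by Lemma 3. Let $k\le m$ be the largest index with $y_k\bar u(y_k)\ge B$. The index $0$ qualifies by (11).

By Lemma 3, it suffices to consider the crowd consisting only of a volume $y_k$ on standby with penalty $b_k$. If all of them enter, (12) applies. Otherwise $u_1\ge b_k$, and there are two cases.

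- If $k<m$, then $u_1\ge b_k=B/y_{k+1}>\bar u(y_{k+1})$. So $S_1>y_{k+1}$, and (12) applies again.
- If $k=m$, then $\Delta\ge N_1b_m=2^mB\ge HB\ge4n$. ∎

## Appendix B: Proof of Lemma 5

We use a standard random coding argument. Let $\nu=|\Xi|$ and $\bar m=m+1\le n$. For each of the $\bar m^\nu$ maps $k$, include $2n\nu(2\bar m)^\nu$ pairs with $k_j=k$. Draw all the maps $J_j$ independently and uniformly.

Property (b) imposes at most $\bar m^\nu2^{n\nu}\le4^{n\nu}$ requirements. A pair with the right $k_j$ meets a given requirement with probability at least $(2\bar m)^{-\nu}$. So (b) fails with probability at most $4^{n\nu}e^{-2n\nu}$.

Two independent maps agree on more than $\epsilon\nu$ points with probability at most $2^\nu n^{-\epsilon\nu}$. The family has $2n\nu(2\bar m^2)^\nu$ members, so (a) fails with probability at most
$$(2n\nu)^2\big(8\bar m^4/n^\epsilon\big)^\nu\le(2n\nu)^22^{-\nu}.$$
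Both failure probabilities tend to zero as $\nu\to\infty$. ∎
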